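\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Distance between {\sc nim} and three-block {\sc goishi hiroi}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-player {\sc goishi hiroi} with three blocks on a line is solved, under normal and mis\`{e}re play, by two tables which arise from the {\sc nim} table by forbidding one or two cells.
In the {\sc nim} table, the upper left $n\times n$ corner is a Latin square whenever $n$ is a power of two. We ask whether the two new tables ever come close to this again.
We prove that, for every large $n$, their $n\times n$ corners have at least $cn^2/\log n$ entries of size $n$ or more, and no entry above $2n-cn/(\log n)^2$, where $c>0$ is a constant.
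This follows from a dichotomy, which also covers three-pile {\sc nim} with any finite set of forbidden positions: either only finitely many $\mathcal{P}$-positions change, or these bounds hold.
If the perturbation is symmetric in all three piles, which is not the case for {\sc goishi hiroi}, we remove the logarithms.
\end{abstract}

\section{Introduction}
This paper concerns the effect of a small change near the terminal position of {\sc nim}. Some changes are repaired at once, and large positions do not notice them. We show that the changes which describe three-block {\sc goishi hiroi} are never repaired, and that the damage is as large as possible up to a logarithmic factor.

\subsection{Impartial games and their tables}
Let $\mathbb{N}_0$ denote the nonnegative integers, and let ${\rm mex}(S)=\min(\mathbb{N}_0\setminus S)$.
A position of an impartial game is a {\em $\mathcal{P}$-position} if the player who is to move loses.
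By Bouton's theorem \cite{Bou02}, $(x,y,z)$ is a $\mathcal{P}$-position of {\sc nim} under normal play exactly when $z=x\oplus y$, where $\oplus$ is binary XOR.

Abuku, Fukui, Katayama and Suetsugu \cite{AFKS} consider four tables on $\mathbb{N}_0^2$. Each satisfies
$$
G(x,y)={\rm mex}(\{G(x',y)\mid x'<x\}\cup\{G(x,y')\mid y'<y\})
$$
except at the following prescribed cells:
\begin{gather*}
G_0(0,0)=0,\qquad G_1(0,0)=1,\qquad G_{-1}(0,0)=-1,\\
G^*_{-1}(0,0)=0,\qquad G^*_{-1}(0,1)=G^*_{-1}(1,0)=-1.
\end{gather*}
An entry $-1$ marks a forbidden position. Thus $G_{-1}$ is the Sprague-Grundy function of two-pile mis\`{e}re {\sc nim}, regarded as {\sc nim} without its terminal position. No explicit formula is known for it; see Irie \cite{Iri21}.

We have $G_0(x,y)=x\oplus y$, and $G_1$ differs from $G_0$ in only four cells. In both tables, the corner $x,y<2^k$ is a Latin square on $\{0,\ldots,2^k-1\}$ for every $k\geq1$. Table \ref{tab} counts the entries which are too large for a corner to be such a square. These small cases leave open whether the counts for $G_{-1}$ and $G^*_{-1}$ keep returning to small values.

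\begin{table}[htb]
\centering
\begin{tabular}{c|ccccccccc}
$n$ & 4&5&6&7&8&9&10&11&12\\ \hline
$G_0$, $G_1$ & 0&6&8&6&0&14&24&30&32\\
$G_{-1}$ & 2&2&2&6&10&12&10&10&10\\
$G^*_{-1}$ & 0&4&4&4&4&10&16&20&20
\end{tabular}
\caption{Number of pairs $x,y<n$ with $G(x,y)\geq n$}
\label{tab}
\end{table}

\subsection{Two-player {\sc goishi hiroi} and perturbations of {\sc nim}}
In three-block {\sc goishi hiroi}, a position $(x,y,z)$ is a row of $x$ black, $y$ white and $z$ black stones. A move takes a positive number of stones from one block, and the black blocks merge when the white block is gone.

\begin{theorem}[Abuku, Fukui, Katayama and Suetsugu \cite{AFKS}]
\label{thm:afks}
The $\mathcal{P}$-positions are given by $y=G_{-1}(x,z)+1$ under normal play, and by $y=G^*_{-1}(x,z)+1$ under mis\`{e}re play.
\end{theorem}

Hence there are at most $n^2$ $\mathcal{P}$-positions with $x,z<n$ and $y\leq n$, and Table \ref{tab} shows how many are missing. Our question is how nearly the bound $n^2$ can be attained.

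The closest earlier work is on three-pile {\sc nim} with finitely many forbidden positions. Friedman and Landsberg \cite{FL07} found, by computation and nonrigorous renormalization, that {\sc nim} is unstable under such changes. Garrabrant, Friedman and Landsberg \cite{GFL} observed two kinds of pictures in their data, one like {\sc nim} and one quite different. For unlabeled piles, they proved that $\pi(2^kn)/(2^kn)^2$ converges to a nonzero limit as $k\to\infty$, where $\pi(n)$ counts the $\mathcal{P}$-positions with all piles below $n$. That theorem holds for {\sc nim} too, so it does not separate the two kinds. Abrams and Cowen-Morton \cite{ACM10} proved periodicity results for tables with another seed at $(0,0)$.

We prove a quantitative separation, which to our knowledge is the first. The inequality (\ref{tri}) below, and the idea behind (\ref{block}) and (\ref{symblock}), come from \cite[Theorem 5.1, Lemmas 6.4 and 6.5]{GFL}. Those two lemmas use the symmetry of the three piles. {\sc Goishi hiroi} lacks this symmetry, and most of our work is needed for that reason.

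\section{Main results}

A {\em line} is a subset of $\mathbb{N}_0^3$ obtained by fixing two coordinates.

\begin{definition}
A set $T\subseteq\mathbb{N}_0^3$ is {\em nim-like} if, for some $r\geq1$, the following hold.
\begin{enumerate}
\item Every line contains at most one point of $T$.
\item If $p\notin T$ has at least two coordinates $\geq r$, then some point of $T$ is obtained by decreasing one coordinate of $p$.
\end{enumerate}
Its {\em defect} is $D(n)=n^2-|T\cap[0,n)^3|$. We say that $T$ is {\em eventually nim} if it differs from $\{(x,y,x\oplus y)\mid x,y\in\mathbb{N}_0\}$ in finitely many points.
\end{definition}

For example, the $\mathcal{P}$-positions of three-pile {\sc nim} with finitely many forbidden positions form a nim-like set. If $T$ is eventually nim, then $D(2^k)$ is bounded, and $(n-1,n,2n-1)\in T$ for all large powers of two $n$. Every other nim-like set is far from having either property.

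\begin{theorem}
\label{thm:main}
Let $T$ be nim-like and not eventually nim. There is $c>0$ such that the following (1) and (2) hold for all sufficiently large $n$.
\begin{enumerate}
\item $D(n)\geq cn^2/\log n$.
\item If $(x,y,z)\in T$ and $x,y\leq n$, then $z\leq 2n-cn/(\log n)^2$.
\end{enumerate}
\end{theorem}

This answers our question up to a logarithmic factor.

\begin{theorem}
\label{thm:goishi}
Let $G$ be $G_{-1}$ or $G^*_{-1}$. There is $c>0$ such that the following (1) and (2) hold for all sufficiently large $n$.
\begin{enumerate}
\item At least $cn^2/\log n$ pairs $x,z<n$ satisfy $G(x,z)\geq n$. Thus, under either convention, three-block {\sc goishi hiroi} has at most $n^2-cn^2/\log n$ $\mathcal{P}$-positions with $x,z<n$ and $y\leq n$.
\item $G(x,z)\leq 2n-cn/(\log n)^2$ for all $x,z\leq n$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the mex rule, $T=\{(x,z,G(x,z))\mid G(x,z)\geq0\}$ is nim-like with $r=2$. It is not eventually nim, because $G(0,n)=n-1$ for $n\geq2$. Its defect counts the entries $\geq n$ in the corner, together with at most two entries $-1$. Apply Theorems \ref{thm:main} and \ref{thm:afks}.
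\end{proof}

We now fix a nim-like set $T$. Implied constants depend only on $T$, and $t_+=\max(t,0)$. The definition is invariant under permuting the coordinates, so an argument given for one direction applies to all three.

Let $Z(x,y)$ be the number $z$ with $(x,y,z)\in T$, or $\infty$ if there is none. Define $X(y,z)$ and $Y(x,z)$ similarly. We regard $Z(x,y)$ as the entry in row $x$ and column $y$ of a table, and we call rows and columns {\em strips}. Then $D(n)$ is the number of entries $\geq n$ in $[0,n)^2$, and $D(n+1)-D(n)=O(n)$. If two of $x,y,z$ are at least $r$, then
\begin{equation}
\label{mex}
Z(x,y)>z\quad\Longrightarrow\quad X(y,z)<x\ \text{ or }\ Y(x,z)<y.
\end{equation}
Only $x+y$ cells precede $(x,y)$ in its row and column, so $Z(x,y)\leq x+y+r$ if $\max(x,y)\geq r$. After enlarging the integer $r$, we may assume that
\begin{equation}
\label{tri}
z\leq x+y+r,\quad y\leq x+z+r,\quad x\leq y+z+r\qquad\text{for all }(x,y,z)\in T,
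\end{equation}
and that every line which misses $T$ has both fixed coordinates below $r$. Let $e$ be the number of these lines. For $n\geq r$,
$$
E(n)=3D(n)-e
$$
is the number of points of $T$ with exactly one coordinate $\geq n$. Finally, let $m_i(n)$ be the number of points of $T$ whose $i$th coordinate is $n$ and whose other coordinates are below $n$.

We begin with a counting identity.

\begin{lemma}
\label{lem:count}
Let $r\leq a_1,a_2,a_3<b$, $A=\prod_i[0,a_i)$ and $B=\prod_i[a_i,b)$. Let $\bar a$ be the mean of the $a_i$, and let $V=\sum_i(a_i-\bar a)^2$. Among the lines meeting $A$, let $\Delta$ be the number which miss $T\cap A$, and let $R(b)$ be the number which miss $T\cap[0,b)^3$. Let $S$ be $2|T\cap B|$ plus the number of lines which meet $B$ and miss $T\cap[0,b)^3$. Then
$$
D(b)=2(b-\bar a)(2\bar a-b)+\tfrac23V-\tfrac23\Delta+R(b)+S.
$$
In particular, for $r\leq a<b$,
\begin{equation}
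\label{latin}
D(b)\geq2(b-a)(2a-b)-2D(a)+e.
\end{equation}
\end{lemma}
\begin{proof}
Let $c_j$ count the points $p\in T\cap[0,b)^3$ with $p_i\geq a_i$ for exactly $j$ indices $i$. Counting the lines which meet $A$, and those which meet $B$, we obtain
$$
3\bar a^2-V/2=3c_0+\Delta,\qquad c_1=\Delta-R(b),\qquad 3(b-\bar a)^2-V/2=c_2+c_3+S.
$$
Substitute these into $D(b)=b^2-\sum_jc_j$. For $A=[0,a)^3$ we have $\Delta=3D(a)$ and $R(b)\geq e$, which gives (\ref{latin}).
\end{proof}

The mex rule gives an inequality in the opposite direction.

\begin{lemma}
\label{lem:double}
For every integer $K\geq r$,
$$
D(4K)\leq4D(2K)+4\sum_{i=1}^3\sum_{n<2K}\bigl(\min\{m_i(n)-K+2,\ 2n-3K+2\}\bigr)_+.
$$
\end{lemma}
\begin{proof}
For $n\in I=[2K,4K)$, let $s_i(n)$ count the points of $T$ whose $i$th coordinate is $n$ and whose other coordinates are below $2K$. Put
$$
\alpha_i(n)=s_i(n)+n-3K,\qquad \Pi_i=\sum_{n\in I}(-\alpha_i(n))_+.
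$$

Let $U$ be the set of cells in $I^2$ with entry $\geq2K$. Suppose that $(x,y)\in U$ is preceded by $p$ cells of $U$ in its row and by $q$ in its column. By (\ref{mex}), every number below $2K$ occurs earlier in this row or column. Hence
$$
2K\leq(s_1(x)+y-2K-p)+(s_2(y)+x-2K-q),
$$
that is, $p+q\leq\alpha_1(x)+\alpha_2(y)$. So $p\leq\alpha_1(x)$ or $q<\alpha_2(y)$. The first holds for at most $(\alpha_1(x)+1)_+$ cells of row $x$, and the second for at most $\alpha_2(y)_+$ cells of column $y$. Since $\sum_{n\in I}(n-3K)=-K$, we get
$$
|U|\leq\sum_{n\in I}(s_1(n)+s_2(n))+\Pi_1+\Pi_2.
$$
Apply Lemma \ref{lem:count} with $A=[0,2K)^3$ and $b=4K$. Here $S$ is at most the sum of $|U|$ over the three directions, and $\sum_i\sum_{n\in I}s_i(n)=3D(2K)-R(b)$. Therefore,
\begin{equation}
\label{hook}
D(4K)=-2D(2K)+R(b)+S\leq4D(2K)+2(\Pi_1+\Pi_2+\Pi_3).
\end{equation}

Next, we bound $\Pi_3$. Order the strips of $[0,2K)^2$ as row $0$, column $0$, row $1$, column $1$, and so on. Each cell is {\em owned} by the later of its two strips. A strip $u$ is {\em served at $z$} if it owns a cell with entry $z$. Let $d(u,z)$ count the cells owned by $u$ with entry $\geq z$. When $z$ increases by one, $z+d(u,z)$ is unchanged if $u$ was served at $z$, and increases by one otherwise.

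Suppose that $u$ has index at least $r$ and is not served at $z\in I$. By (\ref{mex}), each cell counted by $d(u,z)$ is preceded by an entry $z$ in its other strip. These entries lie in distinct cells, whose owners are distinct and precede $u$. Thus
\begin{equation}
\label{block}
d(u,z)\leq\#\{\text{strips before $u$ which are served at $z$}\}.
\end{equation}

For each $z\in I$ with $k=-\alpha_3(z)>0$, mark the last $k$ strips which are not served at $z$. This makes $\Pi_3$ marks in total. If a strip $u$ of index $n$ is marked at $z$, then at least $2(2K-1-n)-(k-1)$ later strips are served. So the number of earlier served strips is at most
$$
s_3(z)-2(2K-1-n)+k-1=2n-K+1-z.
$$
In particular $n\geq K$, and (\ref{block}) gives $z+d(u,z)\leq2n-K+1$. On the other hand, $z+d(u,z)\geq2K$, and
$$
z+d(u,z)\geq n+d(u,n)\geq2n-m_i(n),
$$
where $i=1$ for a row and $i=2$ for a column. Since $z+d(u,z)$ increases after each mark, $u$ receives at most $(\min\{m_i(n)-K+2,\,2n-3K+2\})_+$ marks. Sum over all strips and all three directions, and use (\ref{hook}).
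\end{proof}

The next lemma shows that a single entry near the bound (\ref{tri}), close to the diagonal, forces a small defect.

\begin{lemma}
\label{lem:rigid}
Suppose that $(x,y,z)\in T$, $x,y\leq n$ and $z\geq2n-\sigma$, where $\sigma\geq r$. Then $D(n)=O(n^{3/2}\sigma^{1/2})$.
\end{lemma}
\begin{proof}
Put $\ell=\sqrt{\sigma n}$. We may assume $\ell\leq n/100$, so $\sigma\leq\ell/100$. By (\ref{tri}), $x,y\geq n-2\sigma$. We consider the strips of the rectangle $Q=[0,x)\times[0,y)$. Row $x'$ has {\em depth} $n-x'$ and {\em label} $Z(x',y)$. Column $y'$ has depth $n-y'$ and label $Z(x,y')$.

The {\em slack} of a strip with depth $d$ and label $w$ is $\min(w,2n-w)+3\sigma-d$. It is nonnegative by (\ref{tri}). There are at most $z+\sigma$ strips, and every $w<z$ is a label by (\ref{mex}). So the sum of $\min(w,2n-w)$ over the strips is at most $n^2+\sigma n$. The sum of the depths is $n^2+O(\sigma n)$. Hence the total slack is $O(\ell^2)$.

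Call a strip {\em regular} if its slack is at most $\ell$, its depth is less than $n-\ell$, and no other strip has its label. All but $O(\ell)$ strips are regular. A regular strip is either {\em low}, with $w\leq d+\ell<n$, or {\em high}, with $w\geq2n-d-\ell>n$.

For $0\leq t\leq n$, there are $t+O(\ell)$ low strips of depth at most $t$. Indeed, their labels are distinct and at most $t+\ell$, and every $w\leq t-3\sigma$ labels a strip of depth at most $t$. There are also $t+O(\ell)$ regular rows of depth at most $t$. Thus
\begin{equation}
\label{types}
\#\{\text{high rows of depth}\leq t\}=\#\{\text{low columns of depth}\leq t\}+O(\ell),
\end{equation}
and the same holds with rows and columns exchanged.

A number {\em clashes} with a high row $x'$ if it occurs in that row of $Q$ and is also the label of a deeper row. By (\ref{mex}), the $x'+y$ cells preceding $(x',y)$ contain all numbers below $Z(x',y)$. So at most $x'+y-Z(x',y)$ numbers clash with the row, and this is at most its slack. Define clashes with high columns in the same way. There are $O(\ell^2)$ clashes in total. Hence all but $O(\ell)$ numbers clash with at most $\ell$ strips, and we call these numbers {\em good}.

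Let $k=\lceil M\ell\rceil$ for a large constant $M$. We claim that there is no $t$ such that $k$ high rows have depth at most $t$ and $k$ low rows have depth greater than $t$.

Suppose that there is. Choose $t'$ so that at least $k/3$ low rows have depth in $(t,t']$ and at least $k/3$ have depth greater than $t'$. By (\ref{types}), at least $k/3-O(\ell)$ high columns have depth in $(t,t']$. So we can choose
\begin{itemize}
\item a high column with a good label $v$ and depth $d\in(t+2\ell,t']$, and
\item a low row with a good label $w$ and depth $d'>t'$.
\end{itemize}
Note that $v>w$.

Let $h$ be the number of high rows of depth less than $d'$. All but $\ell$ of them miss $w$ in $Q$. Since $|x-y|\leq2\sigma$, at least $h-O(\ell)$ regular columns miss $w$ in $Q$. Such a column $y'$ has $X(y',w)\geq x$, so its depth is at most $w+3\sigma\leq d'+2\ell$ by (\ref{tri}). It is not high, by (\ref{mex}) at $(x,y',w)$, because $w$ is not the label of a column. By (\ref{types}), there are only $h+O(\ell)$ low columns of depth at most $d'+2\ell$. Therefore, all but $O(\ell)$ of them miss $w$ in $Q$.

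Now take $k$ high rows of depth at most $t$. Their labels are at least $2n-t-\ell>2n-d+3\sigma\geq v$, and $v$ is not the label of a row. By (\ref{mex}), each of these rows contains $v$ in $Q$. The $k$ cells containing $v$ lie in distinct columns, of depth at most $d+2\ell$ by (\ref{tri}). Only $O(\ell)$ of these columns are irregular or have depth at least $d$. At most $\ell$ of the others are high, since $v$ is good. So, if $M$ is large, one of the $k$ cells has a regular row and a regular column which both miss $w$ in $Q$. Its entry is $v>w$, contrary to (\ref{mex}). This proves the claim.

The claim also holds for columns. By (\ref{types}), there is then no $t$ such that $2k$ low rows have depth at most $t$ and $2k$ high rows have depth greater than $t$. It follows that there cannot be $4k$ rows of each kind: consider the first depth at which one kind has appeared $2k$ times. By (\ref{types}) again, there are $O(\ell)$ low rows or $O(\ell)$ low columns. Without loss of generality, assume the former.

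Then $T$ has only $O(\ell)$ points $(x',y,w)$ with $x',w<n$. By (\ref{mex}), every pair $(x',w)\in[r,n)^2$ with $Y(x',w)\geq n$ shares $x'$ or $w$ with one of these points. Hence $D(n)=O(\ell n)$.
\end{proof}

Consequently, a small defect at $n$ comes from a small defect at $n/2$.

\begin{lemma}
\label{lem:back}
Let $h=\lceil\sqrt{D(n)}\rceil+r$. If $h\leq n/10$, then $T$ has a point with $x,y<\lceil n/2\rceil+h$ and $z\geq n-h$. In all cases,
$$
D(\lfloor n/2\rfloor)=O\bigl(n^{3/2}(D(n)+1)^{1/4}\bigr).
$$
\end{lemma}
\begin{proof}
The estimate is trivial if $h>n/10$. Otherwise, put $a=\lceil n/2\rceil+h$ and suppose that there is no such point. For each $z\in[n-h,n)$, at most $n-a$ numbers $x<a$ then satisfy $Y(x,z)<n$. So $D(n)\geq h(2a-n)\geq2h^2$, a contradiction. Now Lemma \ref{lem:rigid}, with $\sigma=3h+1$, gives $D(a)=O(n^{3/2}h^{1/2})$. Finally, $D(\lfloor n/2\rfloor)=D(a)+O(hn)$.
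\end{proof}

We next recognize the sets in which the perturbation has been repaired.

\begin{lemma}
\label{lem:heal}
If $r\leq g<n<3g$ and $E(g)=E(n)=0$, then $T$ is eventually nim.
\end{lemma}
\begin{proof}
Since $E(g)=0$, no point of $T$ has exactly one coordinate $\geq g$. By induction on $i+j+w$ and Bouton's theorem, for $i,j\geq0$ and $w<g$ we have
\begin{equation}
\label{fresh}
(g+i,g+j,w)\in T\iff i\oplus j=w,
\end{equation}
and likewise in the other directions. Since $E(n)=0$, the set $[0,n-g)$ is closed under XOR with every $w<g$. These numbers $w$ generate the group $[0,2^k)$, where $2^k$ is the least power of two with $2^k\geq g$. So $2^k$ divides $n-g$, and $n<3g$ gives $n=g+2^k$.

Suppose that $g<2^k$. By (\ref{fresh}) and $E(n)=0$, we have $(g,2g,g+l)\in T$ for some $l\in[0,2^k)$. Each line contains at most one point of $T$, so (\ref{fresh}) forces $l\geq g$ and $g\oplus l\geq g$. This is impossible, since $g$ and $l$ then both lie in $[2^{k-1},2^k)$.

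Hence $g=2^k$. Now (\ref{fresh}) and $E(g)=0$ show that $T$ agrees with {\sc nim} on $[0,2g)^3\setminus[0,g)^3$, and that $E(2g)=0$. This last step can be repeated with $2g,4g,\ldots$ in place of $g$.
\end{proof}

To compare successive scales, we put
$$
\Gamma(b)=\frac{b^2}{4}-D(b),\qquad
\rho(a)=\Bigl(\min\Bigl\{\frac{\Gamma(b)}{b^2}\Bigm| 1.3a\leq b\leq1.4a,\ 4\text{ divides }b\Bigr\}\Bigr)_+
$$
for large $a$. In {\sc nim}, if $a$ is a power of two and $a\leq b\leq2a$, then $\Gamma(b)=(3b/2-2a)^2$, which nearly vanishes at $b\approx4a/3$. The following proposition says that $\rho$ measures the relative size of a small defect, and that it hardly decreases when the scale is doubled.

\begin{proposition}
\label{prop}
There is $C\geq1$ such that, for each sufficiently small $\varepsilon>0$ and each sufficiently large $a$ with $D(a)\leq\varepsilon a^2$, there is an integer $g=g(a)$ with $|g-a|\leq a/100$ for which the following hold. Here $n$ is any integer in $[1.95a,2.05a]$.
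\begin{enumerate}
\item $D(g)\leq C(\rho(a)a^2+1)$ and $\rho(a)a^2\leq C(D(a)+1)$.
\item $\rho(n)\geq\rho(a)-C\rho(a)^2-C/a^2$.
\item If $\rho(a)a^2\leq\sqrt a$, then $E(n)\geq4E(g)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The implied constants in this proof do not depend on $\varepsilon$.

First consider any box $A$ as in Lemma \ref{lem:count}, with sides at least $3r$. For $z\geq a_3$, let $t(z)$ be the number of entries $z$ in $[0,a_1)\times[0,a_2)$. By (\ref{mex}) and (\ref{tri}), the $2t(z)$ strips through these entries cover all finite entries greater than $z$ in this rectangle. Since $\sum_{z\geq a_3}t(z)\leq\Delta$, we have
\begin{equation}
\label{match}
t(z')\leq2t(z)\quad(z'\geq z),\qquad t(z)\leq\frac{2\Delta}{z-a_3+1}.
\end{equation}
Also,
\begin{equation}
\label{mbound}
m_3(z)\leq t(z)+(z-a_1)_++(z-a_2)_+.
\end{equation}

{\em Choice of a box.} Let $a_i$ be the least integer $j\geq0.98a$ with $m_i(j)\leq a/50$. Applying (\ref{match}) and (\ref{mbound}) to $[0,a)^3$, we see that $a_i\leq a+a/400$.

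If $a_i>a$, then (\ref{mbound}) gives $t(j)\geq a/100$ for this cube in direction $i$, for each $j\in[a,a_i)$. So $D(a)\geq(a_i-a)a/100$.

If $a_i<a$, apply (\ref{match}) to $[0,a_i)^3$. For each $j\in[a_i,a)$, at most $2m_i(a_i)+2(a-a_i)\leq0.08a$ points of $T\cap[0,a)^3$ have $i$th coordinate $j$. So $D(a)\geq0.9a(a-a_i)$.

In both cases, $|a_i-a|=O(D(a)/a)=O(\varepsilon a)$. From now on, $A=\prod_i[0,a_i)$, and we use the notation of Lemma \ref{lem:count}. Put
$$
g=a_1,\qquad q=\max_{i,j}|a_i-a_j|,\qquad\omega=1+\Delta/a.
$$
Since $|T\cap A|\leq a_ia_j$ for all $i\neq j$, we have $\Delta\geq0.9aq$. Thus $q=O(\omega)$ and $V=O(\omega^2)$. Changing one side of the box by one changes $\Delta$ by $O(a)$. Therefore,
\begin{equation}
\label{compare}
\Delta=O(D(a)),\qquad D(g)=O(\Delta).
\end{equation}

{\em A formula for $\Gamma$.} Let $1.25a\leq b\leq1.45a$, $a_1\leq x<b$ and $a_2\leq y<b$. By (\ref{match}) for $[0,a_1)^3$, the number of $w<a_3$ with $Y(x,w)<y$ is at most
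$$
2m_1(a_1)+(b-a_1)+q\leq0.49a+O(\varepsilon a)<a_3/2.
$$
In the same way, fewer than $a_3/2$ numbers $w<a_3$ have $X(y,w)<x$. So $Z(x,y)<a_3$ by (\ref{mex}). As this holds in every direction, $S=0$, and Lemma \ref{lem:count} gives
\begin{equation}
\label{gamma}
\Gamma(b)=(3b/2-2\bar a)^2+\tfrac23\Delta-R(b)-\tfrac23V\qquad(1.25a\leq b\leq1.45a).
\end{equation}
In this range, $R(b)-R(b+1)=O(\omega)$ by (\ref{match}).

{\em Proof of (1).} We first show that
\begin{equation}
\label{rest}
R(b)\leq0.665\Delta+O(\omega^2)\qquad(1.333a\leq b\leq1.45a).
\end{equation}
In the rectangle $[0,a_1)\times[0,a_2)$, let $H$ be the set of cells with a finite entry $\geq a_3$. Let $H'\subseteq H$ consist of those with entry $\geq b$.

Each strip has at most $0.99a$ cells of $H$. Indeed, a row $x<0.98a$ has at most $x+q+r$ of them by (\ref{tri}). A row $x\in[0.98a,a_1)$ has at most $a_2-m_1(x)+2q$ of them, and $m_1(x)>a/50$. Columns are treated in the same way.

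Put $\Lambda=10^4\omega$, and call a strip {\em heavy} if it has more than $\Lambda$ cells of $H'$. If $a_3\leq z<b$ and $t(z)\leq\Lambda$, then every heavy strip contains $z$ within the rectangle. Otherwise (\ref{mex}) would put $z$ in more than $\Lambda$ crossing strips. At most $a/10^4$ numbers $z\geq a_3$ have $t(z)>\Lambda$. So each heavy strip has at least $0.332a$ cells of $H\setminus H'$, and hence at most $0.658a$ cells of $H'$.

It follows that the number $h$ of heavy strips is $O(\omega)$. Moreover, $H'$ is covered by $2t(b-1)=O(\omega)$ strips. Thus
$$
|H\setminus H'|\geq0.332ah-h^2,\qquad|H'|\leq0.658ah+O(\omega\Lambda).
$$
These give $|H'|\leq\frac{658}{990}|H|+O(\omega^2)$. Summing over the three directions, we obtain (\ref{rest}).

For $1.25a\leq b<1.333a$, the square in (\ref{gamma}) is at least $\Delta\geq R(b)$ if $\varepsilon$ is small. Together with (\ref{rest}) and $\omega^2=O(1+\varepsilon\Delta)$, this shows that
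$$
\Gamma(b)\geq\Delta/600-O(\omega^2)\geq\Delta/1000-O(1)\qquad(1.25a\leq b\leq1.45a).
$$
On the other hand, let $b_0$ be a multiple of $4$ nearest to $4\bar a/3$. Then $\Gamma(b_0)\leq\Delta+9$ by (\ref{gamma}). Hence
\begin{equation}
\label{equiv}
\Delta=O(\rho(a)a^2+1),\qquad\rho(a)a^2=O(\Delta+1).
\end{equation}
With (\ref{compare}), this proves (1).

{\em Proof of (2).} We may assume $\rho=\rho(a)>0$. Let $K$ be an integer with $1.25a\leq2K\leq1.45a$, and put $\eta=3K-2\bar a$. We have $|2K-b_0|=O(|\eta|+1)$, $\Gamma(b_0)\geq\rho b_0^2$ and $\rho a=O(\omega)$. Comparing (\ref{gamma}) at $2K$ and at $b_0$, we get
\begin{equation}
\label{half}
\Gamma(2K)\geq\rho\cdot(2K)^2+\eta^2-O(\omega|\eta|+\omega^2).
\end{equation}
For $j\geq a_i$, (\ref{match}) and (\ref{mbound}) give
$$
m_i(j)\leq2(j-\bar a)+O(\omega)+\frac{2\Delta}{j-a_i+1}.
$$
We split the inner sum of Lemma \ref{lem:double}, with index $j$, into three ranges.
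\begin{itemize}
\item For $j<a_i+10\omega$, use $2j-3K+2=2(j-\bar a)-\eta+2$. These terms contribute at most $((-\eta)_++O(\omega))^2/4$.
\item For $a_i+10\omega\leq j\leq1.1a$, we have $m_i(j)\leq a/2<K-2$. These terms vanish.
\item For $1.1a<j<2K$, use $m_i(j)-K+2\leq\eta-2(2K-j)+O(\omega)$. These terms contribute at most $(\eta_++O(\omega))^2/4$.
\end{itemize}
Therefore, $D(4K)\leq4D(2K)+3\eta^2+O(\omega|\eta|+\omega^2)$. By (\ref{half}),
$$
\Gamma(4K)\geq\rho\cdot(4K)^2+\eta^2-O(\omega|\eta|+\omega^2)\geq\rho\cdot(4K)^2-O(\omega^2).
$$
Every multiple of $4$ in $[1.3n,1.4n]$ is such a number $4K$. Since $\omega^2/a^2=O(\rho^2+a^{-2})$ by (\ref{equiv}), this proves (2).

{\em Proof of (3).} By (\ref{equiv}), $\Delta<a/10$. So $q=0$ and $A=[0,g)^3$. By (\ref{match}), $R(b)=e$ for $b\geq1.25a$. Thus, for $1.25a\leq b\leq1.45a$,
$$
D(b)=2(b-g)(2g-b)-2D(g)+e.
$$
Applying (\ref{latin}) to $b<n$, we obtain
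$$
D(n)\geq4D(g)-e+2(n-2g)(3b-n-2g).
$$
Take $b=\lceil1.25a\rceil$ if $n\leq2g$, and $b=\lfloor1.45a\rfloor$ otherwise. The last term is then nonnegative, so $E(n)\geq4E(g)$.
\end{proof}

We can now prove the dichotomy.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\varepsilon\leq1/(20C^2)$ for which Proposition \ref{prop} holds, and call $a$ {\em tight} if $D(a)\leq\varepsilon a^2$. For large tight $a$, we have $C\rho(a)\leq1/10$.

We first show that $D(n)\to\infty$. Otherwise $L=\liminf E(n)$ is a nonnegative integer. Take a large $n$ with $E(n)=L$, and put $a=\lfloor n/2\rfloor$. Then $n$ is tight, and so is $a$ by Lemma \ref{lem:back}. By Proposition \ref{prop} (1) and (2),
$$
0.9\rho(a)\leq\rho(n)+C/a^2=O(a^{-2}).
$$
So part (3) gives $L=E(n)\geq4E(g(a))\geq4L$. Hence $E(n)=E(g(a))=0$, and $T$ is eventually nim by Lemma \ref{lem:heal}. This is a contradiction.

By Proposition \ref{prop} (1) and Lemma \ref{lem:back}, there is $\delta>0$ such that $\lfloor g(a)/2\rfloor$ is tight whenever $a$ is large and tight and $\rho(a)\leq\delta$. Since $D\to\infty$, part (1) also gives $\rho(a)a^2\geq10C$ for all large tight $a$. Fix $N\geq1000$ such that all these statements about large $a$ hold for $a\geq N$.

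It suffices to prove (1) for tight $n\geq3N$. Put $n_0=n$. As long as $n_j\geq3N$ and $\rho(n_j)\leq\delta$, put $n_{j+1}=\lfloor g(n_j)/2\rfloor$. Every $n_j$ is tight and at least $N$, and $1.95\leq n_j/n_{j+1}\leq2.05$. The sequence stops at an index $J=O(\log n)$. Writing $\rho_j=\rho(n_j)$, we have
$$
\rho_J\geq c_0:=\min\{\delta,\ C/N^2\}.
$$
For $1\leq j\leq J$, Proposition \ref{prop} (2) gives
$$
\rho_{j-1}\geq(1-\theta_j)\rho_j,\qquad\text{where }\theta_j=C\rho_j+\frac{C}{\rho_jn_j^2}\leq\frac15.
$$
Hence $\rho_{j-1}n_{j-1}^2\geq3\rho_jn_j^2$, and so $C/(\rho_jn_j^2)\leq3^{j-J}/10$. Therefore,
$$
\frac1{\rho_{j-1}}\leq\frac{1+2\theta_j}{\rho_j}\leq\frac{1+3^{j-J}}{\rho_j}+2C.
$$
Since $\prod_{i\geq0}(1+3^{-i})<5$, we get $1/\rho_0\leq5(1/c_0+2CJ)=O(\log n)$. Now $D(n)+1\geq\rho_0n^2/C$ proves (1).

For (2), apply Lemma \ref{lem:rigid} with $\sigma=\max(r,2n-z)$. By (1), $\sigma$ is at least a positive constant times $n/(\log n)^2$.
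\end{proof}

We also show that the logarithms can be removed for unlabeled piles, which is the setting of \cite{GFL}.

\begin{theorem}
\label{thm:sym}
Let $T$ be nim-like, invariant under all permutations of the coordinates, and not eventually nim. There are $\mu<2$ and $c>0$ such that, for all sufficiently large $n$, we have $D(n)\geq cn^2$, and $z\leq\mu n$ for every $(x,y,z)\in T$ with $x,y\leq n$.
\end{theorem}
\begin{proof}
Here $X$, $Y$ and $Z$ are the same symmetric function, and we write $m=m_i$. For $z\geq y$, let $d(y,z)$ count the $x<y$ with $Z(x,y)\geq z$, and say that $y$ is served at $z$ if $Z(y,z)<y$. As before, $z+d(y,z)$ starts from $2y-m(y)$ at $z=y$, and increases by one exactly after each $z$ at which $y$ is not served. Let $t(y,z)$ count the entries $z$ in $[0,y)^2$.

If $z\geq y\geq3r$ and $y$ is not served at $z$, then
\begin{equation}
\label{symblock}
t(y,z)\geq2d(y,z).
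\end{equation}
This is essentially \cite[Lemma 6.5]{GFL}. Indeed, if $x$ is counted by $d(y,z)$, then $x'=Z(x,z)<y$ by (\ref{mex}), and in particular $z\neq y$. The number $x'$ is not counted by $d(y,z)$, since otherwise (\ref{mex}) would fail at $(x,x',y)$. So the cells $(x,x')$ and $(x',x)$ obtained in this way are all distinct.

By Theorem \ref{thm:main}, there is $y_0\geq3r$ such that $Z(x,y)\leq2y-3$ for $x\leq y$ and $y\geq y_0$. Choose $\mu\in[3/2,2)$ such that
\begin{equation}
\label{linear}
Z(x,y)\leq\mu y-2\qquad(x\leq y)
\end{equation}
for $y_0\leq y\leq100y_0$. We prove (\ref{linear}) for $y>100y_0$ by induction. The induction hypothesis and (\ref{tri}) give
\begin{equation}
\label{active}
t(j,z)\leq2\bigl(j-(z+2)/\mu\bigr)_+\qquad(j\leq y,\ z\geq3y_0).
\end{equation}

Let $j<y$ be the largest number which is not served at $y$. By (\ref{tri}), $j\geq3y_0$. Since $m(j)=t(j,j)$, (\ref{active}) gives $2j-m(j)\geq2(j+2)/\mu$. Hence
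$$
d(j,y)\geq\bigl(2(j+2)/\mu-y\bigr)_+\geq j+2-\mu y/2.
$$
Each number strictly between $j$ and $y$ is served at $y$, and gives two entries $y$ in $[0,y)^2\setminus[0,j)^2$. So, by (\ref{symblock}),
$$
m(y)\geq2(y-1-j)+2d(j,y)\geq(2-\mu)y+2.
$$

Let $F=\max_{x<y}Z(x,y)$. We may assume $F\geq y$. If $y$ is served at every $z\in[y,F)$, then $F+1=2y-m(y)\leq\mu y-2$. Otherwise, let $z$ be the last number in $[y,F)$ at which $y$ is not served, and put $d=d(y,z)\geq1$. Then $F=z+d$. By (\ref{symblock}) and (\ref{active}), $z\leq\mu(y-d)-2$, so again $F\leq\mu y-2$. Finally, $Z(y,y)\leq y$ by (\ref{mex}) and symmetry. This proves (\ref{linear}), and hence the bound on $z$.

In Lemma \ref{lem:back}, we now have either $h>n/10$ or $n-h\leq\mu(\lceil n/2\rceil+h)$, for large $n$. In both cases $h$ is at least a positive constant times $n$. Thus $D(n)\geq cn^2$.
\end{proof}

\section{Conclusion}
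We showed that a nim-like set either agrees with {\sc nim} outside a finite set, or has defect at least $cn^2/\log n$ in every large cube. The two ways of starting a mis\`{e}re table fall on opposite sides: the entry $1$ in $G_1$ is repaired, and the entry $-1$ in $G_{-1}$ is not. Three-block {\sc goishi hiroi} is on the second side under both conventions.

We have not proved that the defects of $G_{-1}$ and $G^*_{-1}$ are at least $cn^2$, although Theorem \ref{thm:sym} suggests this. The logarithm comes only from the term $C\rho(a)^2$ in Proposition \ref{prop} (2). Removing that term would give both bounds of Theorem \ref{thm:goishi} without logarithms.

\begin{thebibliography}{9}

\bibitem{ACM10}
L. Abrams and D. S. Cowen-Morton, Periodicity and other structure in a colorful family of Nim-like arrays, {\em Electron. J. Combin.} {\bf 17} (2010), \#R103.

\bibitem{AFKS}
T. Abuku, M. Fukui, S. Katayama and K. Suetsugu, Relationship between mis\`{e}re {\sc nim} and two-player {\sc goishi hiroi}, arXiv:2412.03996 (2024).

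\bibitem{Bou02}
C. L. Bouton, Nim, a game with a complete mathematical theory, {\em Ann. of Math.} {\bf 3} (1901--1902), 35--39.

\bibitem{FL07}
E. J. Friedman and A. S. Landsberg, Nonlinear dynamics in combinatorial games: renormalizing Chomp, {\em Chaos} {\bf 17} (2007), 023117.

\bibitem{GFL}
S. M. Garrabrant, E. J. Friedman and A. S. Landsberg, Cofinite induced subgraphs of impartial combinatorial games: an analysis of CIS-Nim, arXiv:1201.0405 (2012).

\bibitem{Iri21}
Y. Irie, The Sprague-Grundy functions of saturations of mis\`{e}re Nim, {\em Electron. J. Combin.} {\bf 28}(1) (2021), \#P1.58.

\end{thebibliography}

\end{document}
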